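# $2p+1$ Generic Public Points: Federated Distillation of Analytic Networks with Generalization and Convergence Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Server-side ensemble distillation merges client models in federated learning (FL), often on public data from an unrelated domain. However, the guarantees given for it in PerAda (1) contain a total-variation term that is maximal for such data and (2) require the server's total step size to vanish. We remove both restrictions for real-analytic networks of any depth, such as GELU transformers, with bounded inputs and $p$ trainable parameters in a compact set. We prove that, for almost every set of $2p+1$ inputs, the largest output difference between two parameter settings is at most a constant times their difference on that set. No identifiability or rank condition is needed, and $2p+1$ is optimal for this class. The constant is not explicit and can be exponential in $p$. It follows that exact distillation on such a set matches the ensemble on the whole input domain within a constant factor of the best student. If the iterates stay bounded, FL converges at rate $O(1/\sqrt T)$ under any server solver that does not increase the distillation loss, including exact minimization. This rate is tight. For networks that are only infinitely differentiable, exact distillation can prevent convergence altogether.

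## 1. Introduction

Federated learning trains a model on data that stays with the clients, usually by averaging their parameters [1]. Ensemble distillation [2, 3] merges predictions instead: the server fits one student to the averaged logits of the client models on unlabeled public data. PerAda [4] makes this step cheap by training only an adapter on a frozen backbone. It reports that public data from another domain work about as well as in-domain data.

The guarantees in [4] do not reach this regime. Their generalization bound contains the total variation between the public and target distributions, so it is vacuous for disjoint supports. Their convergence theorem limits the total server step per round to $O(1/T)$, while the clients' total step is of order $1/\sqrt T$. Asymptotically, the server only averages. This leaves a basic question. *If the server really fits the ensemble on out-of-domain data, is the student accurate on the target, and does training converge?*

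**Our Approach.** We replace overlap between distributions by analyticity of the network. Sontag [5] showed that $2p+1$ generic inputs determine an analytic function with $p$ parameters *exactly*. This does not suffice for distillation, where the fit is approximate and the errors accumulate over rounds. We prove that the same number of inputs determines the function with *linear* error propagation. This holds even at dead neurons, repeated neurons and rank-deficient adapters, where the Jacobian degenerates. The proof uses resolution of singularities to factor the degeneracy out of the difference of two networks.

Our upper bounds concern analytic networks with bounded parameters and inputs, and their constants are not explicit. In summary,

- We prove a linear transfer inequality from $2p+1$ generic points to the whole input domain (Theorem 1).
- We derive generalization bounds with no total-variation or complexity term. For well-specified covariate shift with client densities, the additive heterogeneity term also disappears (Theorems 2 and 3).
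- We prove convergence under unrestricted distillation, assuming bounded iterates. The rate is $O(1/\sqrt T)$, and with decreasing steps the predictions converge almost surely (Theorems 4 and 5).
- We show that the rate and the count in Theorem 1 are optimal, and that neither analyticity nor genericity can be dropped (Theorems 6 and 7).

## 2. Related Work

**Knowledge Distillation in FL.** The generalization bounds in [3, 4] contain additive divergences between domains. Iterated distillation has been analyzed for kernel ridge regression [6, 7]. Recent analyses of prediction-sharing methods incur a bias controlled by the shift of the public data [8] or depend on a coverage ratio [9]. We know of no earlier convergence guarantee for exact distillation of deep networks on data disjoint from the clients' data.

**Transfer without Overlap.** Linear students are distilled perfectly from as many generic inputs as dimensions [10]. Polynomials satisfy transfer inequalities under log-concave measures [11]. For well-specified models, maximum likelihood transfers under covariate shift when the Fisher information is nonsingular [12], which fails at redundant neurons. For analytic families, comparing norms on two *open sets* is classical [13]. Our Lemma 2 follows Watanabe's factorization of the log-likelihood ratio [14, Ch. 6]. We therefore regard the distributional part of Theorem 1 as known.

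**Identification from Finitely Many Points.** The closest work is Sontag's theorem [5] and its extension by Amir et al. [15]. Both concern exact equality, and Lemma 3 is their dimension count. Combining them with Łojasiewicz's inequality gives only an unspecified Hölder exponent. Lipschitz stability from finitely many measurements is known on manifolds when the differential is injective [16]. To our knowledge, linear stability from the optimal number of points, with no such condition, is new. The step from stability to near-best approximation is standard [17].

## 3. Preliminaries and Challenges

There are $M$ clients and $k\ge2$ classes. The network $f_w(x)=f(w,x)\in\mathbb R^k$ outputs logits, and $w\in\mathbb R^p$ holds the trainable parameters. The frozen backbone is part of $f$. We center the logits to sum to zero, which does not change the softmax $\sigma$. Client $m$ has cross-entropy loss $\mathcal L_m$, empirical or population, and $\mathcal L=\frac1M\sum_m\mathcal L_m$.

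The public set is $\mathbb D_{\rm aux}=(x_1,\dots,x_n)$. The distillation loss of a student $w$ against a teacher $g$ is
$$\mathcal R(g,w)=\frac1n\sum_{i=1}^n \mathrm{KL}\big(\sigma(g(x_i))\,\|\,\sigma(f_w(x_i))\big).$$
As in [4], the teacher is the ensemble $\bar g$, the average of the logits $f_{\theta_m}$ of the local adapters $\theta_m$.

**Assumption 1** (Analyticity). $f$ is jointly real-analytic on $U\times\mathcal X$, where $U\subseteq\mathbb R^p$ is open and $\mathcal X\subseteq\mathbb R^d$ is open and connected.

**Assumption 2** (Boundedness). Adapters lie in a compact set $\mathcal W\subset U$. Client, public and test inputs lie in a compact set $\mathcal K\subset\mathcal X$.

Assumption 1 covers any composition of linear layers, softmax attention, layer normalization with a positive stabilizer, and GELU, SiLU, tanh or softplus activations. It excludes ReLU and max pooling. We write
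$$\|h\|_{\mathcal K}=\sup_{x\in\mathcal K}\|h(x)\|,\qquad \|h\|_{\rm aux}^2=\frac1n\sum_{i=1}^n\|h(x_i)\|^2 .$$

There are two challenges. (1) **No overlap**: a change of measure cannot relate $\mathbb D_{\rm aux}$ to the target. (2) **No control in parameter space**: the distillation loss is non-convex and has degenerate minima, so an unrestricted solver may end far from where it started.

## 4. Method

**Public Set.** We call $\mathbb D_{\rm aux}$ *generic* if it avoids the Lebesgue-null subset of $\mathcal X^n$ given by Theorem 1. This holds almost surely for independent samples from any density. It also holds for fixed inputs perturbed by arbitrarily small independent noise with a density, even for perturbed copies of one image.

**Algorithm.** We use the global update of PerAda and leave the server's solver unspecified.

> **Algorithm 1.** For rounds $t=0,1,\dots$:
> 1. The server picks a set of clients uniformly among those of a fixed size and sends them $w^t$.
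> 2. Each selected client takes $E$ SGD steps of size $\eta/E$ from $w^t$, with independent mini-batches, and returns $\theta_m$.
> 3. The server forms the parameter average $\bar\theta$ and the ensemble $\bar g$ of the returned adapters.
> 4. The server outputs any $w^{t+1}$ with $\mathcal R(\bar g,w^{t+1})\le\mathcal R(\bar g,\bar\theta)$.

Line 4 includes exact minimization. It also includes any optimizer started at $\bar\theta$, run for any number of steps, that keeps its best iterate.

## 5. Generalization Bounds

We first ask what the outputs on $\mathbb D_{\rm aux}$ say about other inputs. We then apply the answer to global and personalized models. The proofs are in Appendix A.

**Theorem 1** (Transfer inequality). *Let $F:V\times\mathcal X\to\mathbb R^k$ be real-analytic, with $V\subseteq\mathbb R^q$ open and $\mathcal X$ open and connected. Let $n\ge q+1$. For Lebesgue-almost every $(x_1,\dots,x_n)\in\mathcal X^n$, and all compact $\mathcal V\subset V$ and $\mathcal K\subset\mathcal X$, there is $C<\infty$ such that*
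$$\|F(u,\cdot)\|_{\mathcal K}\le C\,\|F(u,\cdot)\|_{\rm aux}\qquad\text{for all }u\in\mathcal V .$$
*The same holds with $\|\cdot\|_{L^2(\nu)}$ on the right, for every distribution $\nu$ on $\mathcal K$ that has a density.*

Take $u=(w,w')$ and $F=f_w-f_{w'}$. Under Assumptions 1 and 2, for generic $\mathbb D_{\rm aux}$ with $n\ge2p+1$,
$$\|f_w-f_{w'}\|_{\mathcal K}\le C_0\,\|f_w-f_{w'}\|_{\rm aux}\qquad\text{for all }w,w'\in\mathcal W. \tag{1}$$

**Remark 1.** (1) **Domain.** The public points may lie in an arbitrarily small ball, disjoint from all client and test data. Their location affects only $C_0$. (2) **Parameter efficiency.** The number of points depends on the size of the adapter, not that of the backbone. (3) **Constant.** $C_0$ depends on $f$, $\mathcal W$, $\mathcal K$ and $\mathbb D_{\rm aux}$. Our proof does not estimate it.

**Global Model.** Let $\Phi=\mathcal R(\bar g,w)$ be the loss that the server observes.

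**Theorem 2** (Generalization of the global model). *Let Assumptions 1 and 2 hold, and let $\mathbb D_{\rm aux}$ be generic with $n\ge2p+1$. The following hold for all $\theta_1,\dots,\theta_M,w\in\mathcal W$.*

*(a) With $C$ independent of $M$,*
$$\|f_w-\bar g\|_{\mathcal K}\le C\Big(\sqrt\Phi+\inf_{w'\in\mathcal W}\|f_{w'}-\bar g\|_{\mathcal K}\Big).$$

*(b) If $\mathbb D_{\rm aux}$ is generic with $n\ge(M+1)p+1$, then $\|f_w-\bar g\|_{\mathcal K}\le C_M\sqrt\Phi$.*

*(c) Suppose that labels in every domain are drawn from $\sigma(f_{w^*}(x))$ for one $w^*\in\mathcal W$, and that each client's input distribution $\mu_m$ has a density. Let $\mathcal E_\mu$ be the excess cross-entropy risk under $\mu$. Then for every target $\mu$ on $\mathcal K$,*
$$\mathcal E_\mu(w)\le C'\Big(\Phi+\frac1M\sum_{m=1}^M\mathcal E_{\mu_m}(\theta_m)\Big),$$
*where $C'$ depends on $\mu_1,\dots,\mu_M$ but not on $\mu$.*

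*If $w$ minimizes $\mathcal R(\bar g,\cdot)$ over $\mathcal W$, then $\Phi$ can be omitted in (a) and (c).*

**Remark 2.** (1) **Distillation versus averaging.** By (a), exact distillation is within a constant factor of every merging rule with output in $\mathcal W$. Parameter averaging has no such guarantee. The teachers $a\tanh(bx)$ with $(a,b)=\pm(1,1)$ are the same function, but their parameter average is the zero function. (2) **Certificate.** In (b), the training loss alone bounds the error at every test input. (3) **Heterogeneity.** In (c), the clients, the server and the target may have pairwise disjoint supports. The bound still tends to zero with the local errors and $\Phi$.

**Personalized Models.** The corresponding bound in [4] measures the distance between the personalized and global models on samples from the target. Public points suffice.

**Theorem 3** (Generalization of personalized models). *Let Assumptions 1 and 2 hold, and let $\mathbb D_{\rm aux}$ be generic with $n\ge2p+1$. There is $C$ such that, for all $v,w\in\mathcal W$ and every labeled distribution $\mu$ with inputs in $\mathcal K$, the cross-entropy risks satisfy*
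$$|\mathcal L_\mu(v)-\mathcal L_\mu(w)|\le C\sqrt{\mathcal R(f_w,v)} .$$

## 6. Convergence Guarantees

Local training decreases the loss by order $\eta$ per round. The ensemble differs from $f_{\bar\theta}$ only by order $\eta^2$, as is familiar from weight averaging [18]. Inequality (1) shows that the server then changes the *predictions* by $O(\eta^2)$, however far it moves the parameters. A Hölder exponent $\alpha$ would give only $O(\eta^{2\alpha})$, which is useless for $\alpha\le1/2$. The proofs are in Appendix B.

**Assumption 3** (Bounded iterates). $\mathcal W$ is convex, and all client and server iterates lie in $\mathcal W$ almost surely.

By compactness, the per-example loss gradients have norm at most some $G$ and are $L$-Lipschitz on $\mathcal W$. Likewise, $\|\partial_w^2f(w,x)[a,a]\|\le\beta\|a\|^2$ for some $\beta$. Let $\Delta=\mathcal L(w^0)-\min_{\mathcal W}\mathcal L$.

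**Theorem 4** (Convergence rate). *Under Assumptions 2 and 3, Algorithm 1 satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(w^t)\|^2\le\frac{\Delta}{\eta T}+\eta G^2\Big(\frac{3L}2+\beta\Gamma\Big)$$
*in each of the following cases.*

*(a) Assumption 1 holds and $\mathbb D_{\rm aux}$ is generic with $n\ge2p+1$. Then $\Gamma$ is a constant depending only on $f$, $\mathcal W$, $\mathcal K$ and $\mathbb D_{\rm aux}$.*

*(b) $f$ is $C^2$, $\mathbb D_{\rm aux}$ is arbitrary, and the server takes $R$ full-gradient steps from $\bar\theta$ with step size $\eta_g\le1/L_R$, where $\mathcal R$ is $L_R$-smooth in $w$. Then $\Gamma=G\sqrt{\eta_gR/8}$.*

**Remark 3.** (1) **Rate.** In (a), $\eta=T^{-1/2}$ gives $O(T^{-1/2})$. This is the rate of [4], now with no limit on the amount of distillation. (2) **Clients.** Partial participation and arbitrary heterogeneity are allowed. (3) **Explicit constants.** Part (b) is an elementary complement. With $\eta$ tuned, its bound tends to zero whenever $\eta_gR=o(T^2)$.

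The parameters need not converge, since the solver may keep switching between equivalent ones. The predictions do converge.

**Theorem 5** (Convergence of predictions). *In the setting of Theorem 4(a), use the step $\eta_t=\eta_0/(t+1)$ in round $t$. Almost surely, there is $w^\infty\in\mathcal W$ with $\nabla\mathcal L(w^\infty)=0$ and $\|f_{w^t}-f_{w^\infty}\|_{\mathcal K}\to0$.*

## 7. Lower Bounds

We now show that the hypotheses and rates above are needed. The proofs are in Appendix C.

**Theorem 6** (Limits of exact distillation). *Run Algorithm 1 with two participating clients, $E=1$, exact local gradients, and exact minimization over $\mathcal W$ in Line 4. Let $\mathbb D_{\rm aux}\subset[0,1]$ be any public set with at least two distinct points, and let $A_T=\frac1T\sum_{t<T}\|\nabla\mathcal L(w^t)\|^2$. There are binary classification problems with $p=2$, satisfying Assumptions 2 and 3, with the following behavior for all $\eta\in(0,1/2]$ and all $T$.*

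*(a) For an analytic network independent of $\mathbb D_{\rm aux}$, $A_T\ge c\,T^{-1/2}$.*

*(b) For each odd $j\ge3$, there is an analytic network whose parameters are determined by its outputs on $\mathbb D_{\rm aux}$, but $A_T\ge c_jT^{-2/(j+2)}$.*

*(c) For a $C^\infty$ network independent of $\mathbb D_{\rm aux}$, $\|\nabla\mathcal L(w^t)\|\ge1/40$ for all $t$.*

*On all these problems, parameter averaging with $\eta=1/2$ has $A_T=O(1/T)$.*

**Remark 4.** (1) **Tightness.** By (a), Theorem 4(a) has the right rate, and distillation can be slower than averaging. (2) **Identification is not enough.** In (b), a non-generic public set identifies the model exactly, yet the exponent of the rate is arbitrarily small. (3) **Smoothness is not enough.** By (c), a theorem that assumes only smoothness and bounded gradients must restrict the server.

**Theorem 7** (Number of points and size of the constant).

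*(a) For all $p$ and $M$, there is a network satisfying Assumptions 1 and 2 with the following property. For every public set of at most $(M+1)p$ points, some ensemble of $M$ adapters and some student have $\Phi=0$ but differ on $\mathcal K$. In particular, (1) can fail for every public set of size $2p$.*

*(b) For every $p\ge2$, there is such a network with $\mathcal W=[-1,1]^p$ for which $C_0\ge1.3^{\,p-1}$, for every public set of any size.*

## 8. Conclusion

For analytic networks with bounded parameters and inputs, $2p+1$ generic points from any domain suffice for stable distillation. With bounded iterates, they also suffice for convergence under unrestricted distillation, at a tight rate. The results determine exponents and thresholds, but they do not give practical constants. They do not cover the ReLU networks in the main experiments of [4]. They also do not cover the convergence of its personalized adapters, whose regularizer acts on parameters.

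# Appendix

Appendix A proves Theorems 1–3, Appendix B proves Theorems 4 and 5, and Appendix C proves Theorems 6 and 7.

## A. Generalization Analysis

### A.1 Preliminaries

**Resolution of singularities** ([19, 20]; see [14, Theorem 2.3]). *Let $N$ be real-analytic near $u_0\in\mathbb R^q$ and not identically zero near $u_0$. There are an open neighborhood $V_0$ of $u_0$, a $q$-dimensional real-analytic manifold $Z$, and a proper analytic map $\pi:Z\to V_0$ that is an isomorphism over $\{N\ne0\}$, with the following property. Each point of $Z$ has local coordinates $z$, centered at that point, in which $N(\pi(z))=e(z)z^\kappa$. Here $z^\kappa$ is a monomial and $e$ is analytic and nowhere zero.*

We also use two standard facts. A nonzero analytic function on a connected open set vanishes to finite order at each point, and its zero set is Lebesgue-null.

### A.2 Useful Lemmas

**Lemma 1.** *Let $a,b\in\mathbb R^k$ be centered, with entries in $[-\Lambda,\Lambda]$, and put $c_0=e^{-2\Lambda}/(2k)\le1/4$. Then*
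$$c_0\|a-b\|^2\le\mathrm{KL}(\sigma(a)\|\sigma(b))\le\tfrac14\|a-b\|^2 .$$

*Proof.* Put $v=b-a$ and $\rho_s=\sigma(a+sv)$. Taylor's formula for log-sum-exp gives
$$\mathrm{KL}(\sigma(a)\|\sigma(b))=\int_0^1(1-s)\operatorname{Var}_{\rho_s}(v)\,ds .$$
The variance is at most $(\max v-\min v)^2/4\le\|v\|^2/2$. Every entry of $\rho_s$ is at least $e^{-2\Lambda}/k$, and $v$ is centered. Hence the variance is at least $e^{-2\Lambda}\|v\|^2/k$. ∎

Below, $\Lambda$ bounds the logits on $\mathcal W\times\mathcal K$. It therefore also bounds those of every ensemble.

For Theorem 1, fix a closed ball $B\subset\mathcal X$ and let
$$N(u)=\int_B\|F(u,x)\|^2dx .$$
This function is analytic. Indeed, by compactness of $B$, $F(\cdot,x)$ extends holomorphically to a neighborhood of any given $u$ that does not depend on $x\in B$. Since $\mathcal X$ is connected, $N(u)=0$ implies $F(u,\cdot)\equiv0$.

**Lemma 2** (Factorization). *Let $\pi$ resolve $N$, and let $D$ be an open coordinate box, centered at the origin, on which $N\circ\pi=e\,z^\kappa$. Then $\kappa=2\ell$ for a multi-index $\ell$, and*
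$$F(\pi(z),x)=z^\ell H(z,x),$$
*where $H$ is analytic on $D\times\mathcal X$ and $H(z,\cdot)\not\equiv0$ for every $z\in D$.*

*Proof.* Since $N\ge0$, all exponents are even and $e>0$. Suppose $F(\pi(z),x)=z^jH_j(z,x)$, with $H_j$ analytic and $j\le\ell$ coordinatewise. This holds for $j=0$. Then
$$\int_B\|H_j(z,x)\|^2dx=e(z)\,z^{2(\ell-j)},$$
first where $z^j\neq0$, and then on all of $D$ by continuity.

If $j_i<\ell_i$, the right side vanishes on $\{z_i=0\}$. For such $z$, the function $H_j(z,\cdot)$ vanishes on $B$, and hence on $\mathcal X$. So $H_j/z_i$ is analytic, and we can increase $j_i$ by one. After finitely many steps $j=\ell$. Then $H=H_\ell$ satisfies $\int_B\|H(z,x)\|^2dx=e(z)>0$. ∎

**Lemma 3** (Generic points). *Let $D\subseteq\mathbb R^q$ be open, and let $H$ be analytic on $D\times\mathcal X$ with $H(z,\cdot)\not\equiv0$ for every $z$. If $n\ge q+1$, then for almost every $(x_1,\dots,x_n)$ there is no $z\in D$ with $H(z,x_1)=\dots=H(z,x_n)=0$.*

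*Proof.* Suppose $H(z,x_i)=0$ for all $i$. Some component of $H(z,\cdot)$ is not identically zero, so it vanishes to finite positive order at each $x_i$. Hence some partial $x$-derivative $h_i$ of that component, possibly of order zero, satisfies
$$h_i(z,x_i)=0,\qquad\nabla_xh_i(z,x_i)\ne0 .$$

There are countably many choices of $(h_1,\dots,h_n)$. Fix one. The $n$ equations have independent differentials, because each involves a different block $x_i$. So these conditions define a submanifold of $D\times\mathcal X^n$ of dimension $q+nd-n<nd$. Its projection to $\mathcal X^n$ is null, and so is the countable union of these projections. ∎

### A.3 Proof of Theorem 1

**Overview.** After resolution, both sides of the inequality contain the same monomial factor. What remains is a family of nonzero functions indexed by a compact set. No member of it vanishes on a generic public set.

**Main Analysis.** Fix $u_0\in V$. If $N$ vanishes near $u_0$, then so does $F$, and the inequality is trivial on a small closed ball $V_1$ around $u_0$.

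Otherwise, take a resolution $\pi:Z\to V_0$ and a closed ball $V_1\subset V_0$ around $u_0$. Since $\pi$ is proper, $\pi^{-1}(V_1)$ is compact. Cover it by finitely many closed boxes $D'$, each contained in a box $D$ as in Lemma 2. Exclude from $\mathcal X^n$ the null sets that Lemma 3 gives for these boxes.

For any remaining public set, $z\mapsto\|H(z,\cdot)\|_{\rm aux}$ is continuous and positive on $D'$. It is therefore at least some $a>0$. Also, $\|H\|$ is at most some $b<\infty$ on $D'\times\mathcal K$. For $z\in D'$, this gives
$$\|F(\pi(z),\cdot)\|_{\mathcal K}\le b\,|z^\ell|\le\frac ba\,|z^\ell|\,\|H(z,\cdot)\|_{\rm aux}=\frac ba\,\|F(\pi(z),\cdot)\|_{\rm aux}.$$
Every $u\in V_1$ with $N(u)\neq0$ equals $\pi(z)$ for some $z$ in one of the boxes. If $N(u)=0$, both sides vanish. So the inequality holds on $V_1$.

The interiors of countably many balls $V_1$ cover $V$. The union of their null sets is null and does not depend on $\mathcal V$ or $\mathcal K$. Finitely many of these balls cover $\mathcal V$, and we take the largest constant.

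For the distributional version, $z\mapsto\|H(z,\cdot)\|_{L^2(\nu)}$ is continuous. It is positive because the zero set of $H(z,\cdot)$ is null. The same argument applies. ∎

### A.4 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* (a) Fix $w'\in\mathcal W$ and put $\epsilon=\|f_{w'}-\bar g\|_{\mathcal K}$. Lemma 1 gives $\|f_w-\bar g\|_{\rm aux}\le\sqrt{\Phi/c_0}$. By (1) and the triangle inequality,
$$\|f_w-\bar g\|_{\mathcal K}\le C_0\|f_w-f_{w'}\|_{\rm aux}+\epsilon\le C_0\sqrt{\Phi/c_0}+(C_0+1)\epsilon .$$
If $w$ is an exact minimizer, then $\Phi\le\mathcal R(\bar g,w')\le\epsilon^2/4$, so $\Phi$ can be omitted.

(b) Apply Theorem 1 to $F=f_w-\frac1M\sum_mf_{\theta_m}$, which has $q=(M+1)p$ parameters. Then apply Lemma 1.

(c) We have $\mathcal E_\mu(w)=\mathbb E_{x\sim\mu}\mathrm{KL}(\sigma(f_{w^*}(x))\|\sigma(f_w(x)))$. The distributional part of Theorem 1 and Lemma 1 give constants $B_m$ with
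$$\|f_{\theta_m}-f_{w^*}\|_{\mathcal K}^2\le B_m\,\mathcal E_{\mu_m}(\theta_m).$$
By convexity, $\|\bar g-f_{w^*}\|_{\mathcal K}^2\le\frac1M\sum_mB_m\mathcal E_{\mu_m}(\theta_m)$. Part (a) with $w'=w^*$ gives
$$\|f_w-f_{w^*}\|_{\mathcal K}\le C\sqrt\Phi+(C+1)\|\bar g-f_{w^*}\|_{\mathcal K},$$
and the first term can be omitted for an exact minimizer. Finally, $\mathcal E_\mu(w)\le\frac14\|f_w-f_{w^*}\|_{\mathcal K}^2$ by Lemma 1. ∎

*Proof of Theorem 3.* Cross-entropy is $\sqrt2$-Lipschitz in the logits. By (1) and Lemma 1,
$$|\mathcal L_\mu(v)-\mathcal L_\mu(w)|\le\sqrt2\,\|f_v-f_w\|_{\mathcal K}\le C_0\sqrt{2\mathcal R(f_w,v)/c_0}.\qquad∎$$

## B. Convergence Analysis

**Additional notation.** Write $\nabla_t=\nabla\mathcal L(w^t)$. Evaluate all mini-batch gradients of round $t$ at the point $w^t$, and call their average $\nabla_t+\xi_t$. Then $\xi_t$ has conditional mean zero given the earlier rounds, and $\|\xi_t\|\le2G$.

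### B.1 Supporting Lemmas

**Lemma 4** (Local training). *We have $\bar\theta-w^t=-\eta(\nabla_t+\xi_t)+b_t$ with $\|b_t\|\le LG\eta^2$. Moreover,*
$$\mathcal L(\bar\theta)\le\mathcal L(w^t)-\eta\|\nabla_t\|^2-\eta\langle\nabla_t,\xi_t\rangle+\tfrac32LG^2\eta^2 .$$

*Proof.* Every local iterate is within $\eta G$ of $w^t$. So each mini-batch gradient differs from its value at $w^t$ by at most $L\eta G$, which gives the first claim. Smoothness and $\|\bar\theta-w^t\|\le\eta G$ give
$$\mathcal L(\bar\theta)\le\mathcal L(w^t)+\langle\nabla_t,\bar\theta-w^t\rangle+\tfrac12LG^2\eta^2 .$$
Substitute the first claim and use $\|\nabla_t\|\le G$. ∎

**Lemma 5** (Distillation). *Put $s=\beta G^2\eta^2$. Then*
$$\|f_{w^{t+1}}-f_{\bar\theta}\|_{\rm aux}\le\frac{s}{2\sqrt{c_0}} .$$
*In both cases of Theorem 4, $\mathcal L(w^{t+1})\le\mathcal L(\bar\theta)+\Gamma s$, with $\Gamma=C_0/\sqrt{c_0}$ in case (a).*

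*Proof.* Expand each $f_{\theta_m}$ around $\bar\theta$. The linear terms cancel in the average. The mean of $\|\theta_m-\bar\theta\|^2$ is at most that of $\|\theta_m-w^t\|^2$, which is at most $\eta^2G^2$. Therefore
$$\|\bar g-f_{\bar\theta}\|_{\mathcal K}\le s/2,\qquad\mathcal R(\bar g,\bar\theta)\le s^2/16 .$$
Line 4 and Lemma 1 give $\|f_{w^{t+1}}-\bar g\|_{\rm aux}\le s/(4\sqrt{c_0})$. The first claim follows from the triangle inequality and $c_0\le1/4$.

In case (a), inequality (1) gives
$$\mathcal L(w^{t+1})-\mathcal L(\bar\theta)\le\sqrt2\,C_0\,\|f_{w^{t+1}}-f_{\bar\theta}\|_{\rm aux}\le C_0s/\sqrt{c_0}.$$

In case (b), let $d_1,\dots,d_R$ be the server's gradients. Each step decreases $\mathcal R$ by at least $\eta_g\|d_r\|^2/2$. Since $\mathcal R\ge0$, we get $\sum_r\|d_r\|^2\le s^2/(8\eta_g)$. By Cauchy–Schwarz,
$$\|w^{t+1}-\bar\theta\|\le\eta_g\sum_r\|d_r\|\le s\sqrt{\eta_gR/8}.$$
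The claim follows because $\mathcal L$ is $G$-Lipschitz on $\mathcal W$. ∎

### B.2 Completing the Proof of Theorem 4

Put $A=G^2(3L/2+\beta\Gamma)$. By Lemmas 4 and 5, on every sample path,
$$\mathcal L(w^{t+1})\le\mathcal L(w^t)-\eta\|\nabla_t\|^2-\eta\langle\nabla_t,\xi_t\rangle+A\eta^2. \tag{2}$$
Take expectations, sum over $t<T$, and divide by $\eta T$. ∎

### B.3 Proof of Theorem 5

**Overview.** We adapt the Łojasiewicz argument for stochastic gradient descent [22]. We measure the length of the trajectory through the public outputs, since its length in parameter space may be infinite.

We use the gradient inequality [21]: *if $\mathcal L$ is analytic near $w_0$, then for some $\vartheta\in[1/2,1)$ and $C_1<\infty$, we have $|\mathcal L(w)-\mathcal L(w_0)|^\vartheta\le C_1\|\nabla\mathcal L(w)\|$ near $w_0$.* Our $\mathcal L$ is analytic, because it averages an analytic function over a compact set.

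**Step 1: the loss converges.** Let $m_t=-\eta_t\langle\nabla_t,\xi_t\rangle$. The martingale series $\sum_t(t+1)^{1/4}m_t$ has summable variances, so it converges almost surely. By Abel summation, almost surely,
$$\rho_t:=\sum_{r\ge t}(m_r+A\eta_r^2)=O(t^{-1/4}).$$
By (2), $\mathcal L(w^t)+\rho_t$ is nonincreasing. It is bounded below, so it has a limit $\mathcal L^*$, and $\mathcal L(w^t)\to\mathcal L^*$. The sequence $y_t=\mathcal L(w^t)+\rho_t-\mathcal L^*$ is nonnegative and satisfies
$$y_t-y_{t+1}\ge\eta_t\|\nabla_t\|^2. \tag{3}$$
Since $\sum_t\eta_t=\infty$, we get $\liminf_t\|\nabla_t\|=0$.

**Step 2: $\sum_t\eta_t\|\nabla_t\|<\infty$.** Fix a sample path on which Step 1 holds. All accumulation points of $(w^t)$ lie in the compact set $\mathcal W\cap\{\mathcal L=\mathcal L^*\}$. Cover this set by finitely many neighborhoods from the gradient inequality, and take the largest $\vartheta$ and $C_1$. For all large $t$,
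$$y_t^\vartheta\le|\mathcal L(w^t)-\mathcal L^*|^\vartheta+|\rho_t|^\vartheta\le C_1\|\nabla_t\|+|\rho_t|^{1/2}.$$

If $\|\nabla_t\|\le|\rho_t|^{1/2}$, then $\eta_t\|\nabla_t\|=O(t^{-9/8})$. Otherwise $y_t>0$ by (3), and $y_t^\vartheta\le(C_1+1)\|\nabla_t\|$. In that case (3) and concavity give
$$\eta_t\|\nabla_t\|\le(C_1+1)\frac{y_t-y_{t+1}}{y_t^\vartheta}\le\frac{C_1+1}{1-\vartheta}\big(y_t^{1-\vartheta}-y_{t+1}^{1-\vartheta}\big).$$
Both bounds are summable.

**Step 3: the predictions converge.** Let $o_t=(f_{w^t}(x_i))_{i\le n}$, and let $J_t$ be the Jacobian of the public outputs at $w^t$. These Jacobians are uniformly bounded. Lemmas 4 and 5 give
$$o_{t+1}-o_t=-\eta_tJ_t\nabla_t-\eta_tJ_t\xi_t+O(\eta_t^2).$$
The first terms are summable by Step 2. The second terms form a martingale series with summable variances. So $o_t$ converges almost surely, and by (1), $(f_{w^t})$ is Cauchy in $\|\cdot\|_{\mathcal K}$.

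Choose a subsequence along which $\nabla_t\to0$ and $w^t\to w^\infty\in\mathcal W$. Then $\nabla\mathcal L(w^\infty)=0$, and the limit of $f_{w^t}$ is $f_{w^\infty}$. ∎

## C. Proofs for the Lower Bounds

All examples have two classes and logits $(h/2,-h/2)$ for a scalar function $h$. The loss at a label $y=\pm1$ is $\log(1+e^{-yh})$.

### C.1 Proof of Theorem 6

**Construction.** Let $w=(u,v)$, $\mathcal W=[-1,1]^2$, $\mathcal K=[0,2]$ and $w^0=(0,1)$. Put
$$h(w,x)=(1-\psi(x))\big[(1-x)u+x(u^2+\varphi(v))\big]+\psi(x)\,v .$$
The three cases use the following functions.

- (a) $\varphi(v)=v^2$ and $\psi=0$.
- (b) $\varphi(v)=v^j$, and $\psi$ is a polynomial that vanishes on $\mathbb D_{\rm aux}\cup\{0\}$, with $\psi(2)=1$.
- (c) $\varphi$ is $C^\infty$, zero on $(-\infty,1/4]$ and strictly increasing afterwards, with $\varphi'\ge1$ on $[1/2,1]$. The function $\psi$ is $C^\infty$ and zero on $[0,1]$, with $\psi(2)=1$.

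In every case, the outputs at two distinct public points determine $u$ and $u^2+\varphi(v)$. In (b), they therefore determine $w$.

The clients are indexed by $\pm$. Client $\pm$ has half of its mass at $x=0$ with label $\pm1$. In (a), the other half is at $x=1$ with label $-1$. In (b) and (c), it is at $x=2$ with a uniformly random label.

At a point $(0,v)$ with $0<|v|\le1$, we have $\nabla\mathcal L_\pm=(\mp1/4,\lambda v)$. Here $\lambda=1/(1+e^{-v^2})$ in (a), and $\lambda=\tanh(v/2)/(4v)$ in (b) and (c). In all cases $\lambda\in[1/10,1]$, and $\|\nabla\mathcal L\|=\lambda|v|$.

**One round.** From $w^t=(0,v_t)$, the clients return $(\pm\eta/4,(1-\eta\lambda_t)v_t)$. On the public set, their ensemble is $x\mapsto x\,r_{t+1}$, where
$$r_{t+1}=\varphi\big((1-\eta\lambda_t)v_t\big)+\eta^2/16 .$$
By induction, $|v_t|\le1$, and $v_t>0$ in (b) and (c). Hence
$$0<r_{t+1}\le\varphi(1-\eta/10)+\eta^2/16\le\varphi(1)-\eta/10+\eta^2/16\le\varphi(1).$$
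So zero distillation loss is attainable in $\mathcal W$. Every exact minimizer therefore has $u=0$ and $\varphi(v_{t+1})=r_{t+1}$. This continues the induction and verifies Assumption 3.

**Case (c).** Since $\varphi(v_{t+1})>0$, we have $v_{t+1}>1/4$. Hence $\|\nabla\mathcal L(w^t)\|\ge1/40$ for all $t$.

**Cases (a) and (b).** Put $j=2$ in (a). Then $r_t=|v_t|^j$ satisfies $r_0=1$ and
$$r_{t+1}\ge(1-\eta)^jr_t+\eta^2/16 .$$
Since $1-(1-\eta)^j\le j\eta$, induction gives $r_t\ge\eta/(16j)$ for all $t$. Also, $|v_t|\ge(1-\eta)^t\ge1/2$ whenever $t\le1/(2\eta)$. Therefore
$$A_T\ge\frac1{100}\max\Big\{\Big(\frac{\eta}{16j}\Big)^{2/j},\ \frac14\min\Big\{1,\frac1{2\eta T}\Big\}\Big\}.$$
Use the first term if $\eta\ge T^{-j/(j+2)}$, and the second otherwise. Either way, $A_T\ge c_jT^{-2/(j+2)}$.

**Parameter averaging.** Here $u_t=0$ and $v_{t+1}=(1-\eta\lambda_t)v_t$. With $\eta=1/2$, we get $|v_t|\le0.95^t$, so $A_T=O(1/T)$. ∎

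### C.2 Proof of Theorem 7

(a) Let $N=(M+1)p$ and $\mathcal K=[0,1]$. Let $\mathcal W$ be a union of $M+1$ disjoint closed cubes of half-width $2^N$ in $\mathbb R^p$, indexed by $j=0,\dots,M$. Let $U$ be a union of disjoint open neighborhoods of these cubes. Near cube $j$, write $a_0,\dots,a_{p-1}$ for the coordinates relative to its center, and define
$$h(w,x)=\sum_{i=0}^{p-1}a_ix^{jp+i}+\mathbf 1[j=M]\,x^N .$$

Given at most $N$ public points, take a monic polynomial $Q$ of degree $N$ that vanishes at all of them and has all its roots in $[0,1]$. Its coefficients are at most $2^N$ in absolute value. Split the non-leading coefficients into blocks $0,\dots,M$ of length $p$.

Place teacher $m$ in cube $m$, with block $m$ as its coordinates. Place the student in cube $0$, with $-1/M$ times block $0$ as its coordinates. The ensemble minus the student is then $Q/M$. It vanishes on the public set but not on $\mathcal K$. Taking $M=1$ gives the claim about (1).

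(b) Let $d=p-1$, $w=(a,b)\in[-1,1]^{1+d}$, $\mathcal K=[-1,1]^d$ and $h(w,x)=a\,e^{-\|x-b\|^2}$. For each coordinate, one of $|x_i-1|$ and $|x_i+1|$ is at least $1$. So for every $x$,
$$2^{-d}\sum_{b\in\{\pm1\}^d}e^{-2\|x-b\|^2}\le\Big(\frac{1+e^{-2}}2\Big)^d\le1.3^{-2d}.$$
Averaging over the public set, some $b$ satisfies $\|h((1,b),\cdot)\|_{\rm aux}\le1.3^{-d}$. On the other hand, $\|h((1,b),\cdot)\|_{\mathcal K}=1$. Applying (1) with $w=(1,b)$ and $w'=(0,b)$ gives $C_0\ge1.3^d$. ∎
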